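# A PROJECTED NEWTON METHOD FOR $l_p$ NORM LOCATION PROBLEMS, WITH A POSITION-INDEPENDENT CONVERGENCE BOUND FOR RANDOM WEIGHTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the minisum multifacility location problem with $\tau$ weighted $l_p$ distances in $\mathbb R^d$, where $1<p<\infty$. A projected Newton method, steered by a central path, is shown to converge globally and Q-quadratically. No linear independence, strict complementarity, uniqueness or second-order condition is assumed.

The main result is not asymptotic. Fix the existing facilities arbitrarily, and draw the weights independently from $(0,1]$ with densities at most $\phi$. With probability at least $1-\delta$, the weighted distance from the iterates to the minimizer falls below $\varepsilon$ times the initial objective value after
$$O\big(\tau^{5/2}\log(2\tau\phi/\delta)+\tau^2\log\log(1/\varepsilon)\big)$$
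linear systems have been solved in exact arithmetic. The implied constant, which is not explicit, depends only on $d$ and $p$. This follows from a deterministic bound in terms of a scale-free condition number.

**Key Words:** multifacility location problem, sum of norms, quadratic convergence, degeneracy, central path, smoothed analysis

## 1. Introduction.

The problem treated in this paper is the following.

Find a point $x=(x_1,\dots,x_n)\in\mathbb R^{nd}$ that minimizes
$$f(x)=\sum_{l=1}^{\tau}\alpha_l\,\|r_l(x)\|_p \tag{P}$$
where

- $x_1,\dots,x_n\in\mathbb R^d$ are the positions of the new facilities,
- $y_1,\dots,y_m\in\mathbb R^d$ are the positions of the existing facilities,
- each residual $r_l(x)$ has the form $x_j-x_k$ or $x_j-y_i$,
- the weights $\alpha_l$ are positive and $1<p<\infty$.

We assume that every facility occurs in some term, and that every new facility is linked to an existing one by a chain of terms. Nothing is lost by this, since unlinked new facilities can share one point at no cost.

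Calamai and Conn [5] solved P by Newton steps projected onto the manifold on which the vanishing residuals remain zero. Overton [16] gave a related method for $p=2$. The main results of [5], Theorems 8.1 and 8.2, establish global and quadratic convergence. They require linearly independent active terms, a strong minimizer, and bounded, uniformly positive definite projected Hessians. Independence fails whenever three mutually interacting new facilities coincide. The Hessian condition can fail without any coincidence. For instance, one new facility joined with unit weights to $(\pm1,0)$ and $(0,\pm1)$ gives $f(x)=4+(2/p+o(1))\|x\|_p^p$ near the solution $x=0$, and this violates the condition for every $p\ne2$.

Later work is of two main kinds. The first is asymptotic. For $p=2$, Qi and Zhou [17] gave a quadratically convergent smoothing method, and Zhou, Toh and Sun [21] obtained this rate without strict complementarity, under a nonsingularity condition. Recent superlinear results for degenerate problems of other types include [10] and [13]. Results of this kind hold in a neighborhood that depends on the instance.

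The second kind bounds the total work. Interior-point methods solve P in a number of steps polynomial in the size of the problem and in $\log(1/\varepsilon)$; see Xue and Ye [20], and [3,6] for Euclidean problems. For rational $p$, Renegar's algebraic algorithm [18] has dependence $\log\log(1/\varepsilon)$, but its cost is exponential in the number of variables.

We keep the projected Newton step of [5], project coordinate by coordinate, and replace the line search by a path-following procedure. The resulting method has three properties.

1. On every instance and from every starting point, the iterates converge Q-quadratically to a minimizer. The asymptotic constant depends on the instance (Theorems 8.1 and 8.2).
2. If the condition number $\Lambda$ of §3 is finite, accuracy $\varepsilon$ in the iterates costs $O(\tau^{5/2}\log(2\tau\Lambda)+\tau^2\log\log(1/\varepsilon))$ linear systems, counted from the first step (Theorem 8.3).
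3. For arbitrary positions and independent weights in $(0,1]$ with densities at most $\phi$, the number $\Lambda$ is polynomially bounded in $\tau\phi/\delta$ with probability at least $1-\delta$ (Theorem 5.1).

The last two statements are the principal contribution. For most weights they give the doubly logarithmic cost associated with quadratic convergence, with a polynomial coefficient and no dependence on the positions. The existing facilities may nearly coincide, or nearly align, at any number of scales. We know of no earlier bound of this kind for the multifacility problem, even for $p=2$. We do not claim it for all weights.

Several ideas come from elsewhere.

- The division of a central path into a few curved pieces and long straight ones is due to Vavasis and Ye [19] for linear programming. Its description in logarithmic coordinates is developed in [1,2].
- The barrier analysis uses the compatibility idea of Nesterov and Nemirovskii [15], and the regularized Newton step is that of [11].
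- O-minimality was applied to central paths in [8].
- The probability model, and the device of varying one weight at a time, follow Beier and Vöcking [4].

## 2. Problem Formulation and Duality.

Write $r_l(x)=A_l^Tx-b_l$, with components $r_{li}(x)$. Unlike [5], we do not absorb the weights into $A_l$. The *interaction graph* has one vertex for each new facility, one vertex for all the existing facilities together, and one edge for each term. It is connected, so
$$\|h\|_\alpha=\sum_l\alpha_l\|A_l^Th\|_p$$
is a norm, $f$ is coercive, and the minimum $f^*$ is attained.

Let $1/p+1/q=1$, $\bar p=\max\{2,p\}$ and $\bar q=\max\{2,q\}$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $d$ and $p$ and may change from line to line. The same convention applies to $O(\cdot)$ and to $\asymp$, which means equality up to constant factors. Unmarked norms are Euclidean.

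Let $x^*$ be a minimizer, $r_l^*=r_l(x^*)$ and $\rho_l=\|r^*_l\|_p$. The condition $0\in\partial f(x^*)$ (see [5, Theorem 3.1]) provides Lagrange vectors $u_l$ with
$$\|u_l\|_q\le1,\qquad u_l^Tr_l^*=\rho_l,\qquad \sum_l\alpha_lA_lu_l=0. \tag{2.1}$$
Hence, for every $x$,
$$f(x)-f^*=\sum_l\alpha_le_l(r_l(x)),\qquad\text{where}\quad e_l(r)=\|r\|_p-u_l^Tr\ge0 . \tag{2.2}$$

## 3. Growth Conditions.

The function $e_l$ detects a change in the direction of a residual. To detect a change in its length we use
$$\bar e_l(r)=\frac{(\|r\|_p-\rho_l)^2}{\rho_l+\big|\,\|r\|_p-\rho_l\big|}\qquad(0/0=0).$$
The *condition number* $\Lambda$ is the least number $\Lambda\ge1$ such that
$$\alpha_l\,\bar e_l(r_l(x))\le\Lambda\,(f(x)-f^*)\qquad\text{for all }x\text{ and }l. \tag{3.1}$$
If no such number exists, $\Lambda=\infty$. Each length is measured against its own optimal value, so a small nonzero $\rho_l$ does not by itself make $\Lambda$ large.

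Define $\theta_{li}(0)=0$ and
$$\theta_{li}(s)=\alpha_l\,s^2\,(|r^*_{li}|+s)^{p-2}(\rho_l+s)^{1-p},\qquad s>0 .$$
Since $|r_{li}^*|\le\rho_l$, the quantity $s\theta_{li}'(s)/\theta_{li}(s)$ lies in $[1,\bar p]$. Therefore
$$K\theta_{li}(s)\le\theta_{li}(Ks)\le K^{\bar p}\theta_{li}(s),\qquad K\ge1. \tag{3.2}$$

The next lemma shows that the two kinds of change, taken together, are separable up to a constant factor.

**Lemma 3.1.** *For all $l$ and all $h\in\mathbb R^d$,*
$$\alpha_l\,(e_l+\bar e_l)(r_l^*+h)\asymp\sum_i\theta_{li}(|h_i|). \tag{3.3}$$

**Proof.** If $\rho_l=0$, both sides are $\asymp\alpha_l\|h\|_p$. Otherwise scale so that $\alpha_l=\rho_l=1$, and put $s=\|r_l^*+h\|_p-1$.

If $\|h\|_p\ge4$, then $\|h\|_p/2\le s\le\|h\|_p$, and the left side is $\asymp\|h\|_p$. So is the right side, because $\theta_{li}(|h_i|)\le|h_i|$ for every $i$, while $\theta_{li}(|h_i|)\ge c|h_i|$ for the largest $|h_i|$.

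Now let $\|h\|_p\le4$, and define
$$S(a,b)=\frac{|a+b|^p-|a|^p}{p}-\operatorname{sgn}(a)|a|^{p-1}b .$$
Then $S(a,b)\asymp b^2(|a|+|b|)^{p-2}$. Indeed, both expressions are homogeneous of degree $p$, and their ratio extends to a positive continuous function on $|a|+|b|=1$. Since $u_{li}=\operatorname{sgn}(r_{li}^*)|r^*_{li}|^{p-1}$, expansion gives
$$\sum_iS(r_{li}^*,h_i)=e_l(r_l^*+h)+S(1,s).$$
In the present range $S(r_{li}^*,h_i)\asymp\theta_{li}(|h_i|)$ and $S(1,s)\asymp s^2\asymp\bar e_l(r^*_l+h)$. ▪

When $\Lambda<\infty$, relations (2.2), (3.1) and (3.3) give
$$\theta_{li}\big(|r_{li}(x)-r_{li}^*|\big)\le C\Lambda\,(f(x)-f^*). \tag{3.4}$$
In particular the minimizer is then unique, so the definition of $\Lambda$ does not depend on the choice of $x^*$.

## 4. Motivation and Theory.

Both parts of the method rest on one formula. If $\omega(s)=\omega+sh\in\mathbb R^d$ has positive components, differentiation and Lagrange's identity give
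$$\frac{d^2}{ds^2}\|\omega(s)\|_p=(p-1)\|\omega(s)\|_p^{1-2p}\sum_{i<k}\big(\omega_i(s)\omega_k(s)\big)^{p-2}(\omega_ih_k-\omega_kh_i)^2. \tag{4.1}$$
The last factor does not depend on $s$.

**Case 1. The vanishing components are known.** For a set $J$ of pairs $(l,i)$, let
$$\mathcal M(J)=\{x: r_{li}(x)=0\text{ for all }(l,i)\in J\}.$$
The restriction of $f$ to $\mathcal M(J)$ is analytic wherever no other component vanishes. Let the orthonormal columns of $Z$ span the directions of $\mathcal M(J)$, and let $g$ and $G$ be the gradient and Hessian of the restriction in these coordinates. Our *projected Newton step* is
$$v\mapsto v-Z\big(G(v)+\|g(v)\|I\big)^{-1}g(v), \tag{4.2}$$
with no move if $g(v)=0$.

**Lemma 4.1.** *Let $\tilde x$ be any minimizer, and let $J=\{(l,i):r_{li}(\tilde x)=0\}$. There is a constant $K$, depending on the instance and on $\tilde x$, with the following property. If $v^0\in\mathcal M(J)$ is close enough to $\tilde x$, the iterates $v^j$ of (4.2) converge to a minimizer $v^\infty$, and*

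(1) $\|v^j-\tilde x\|\le K\|v^0-\tilde x\|$,

(2) $f(v^j)-f^*\le K2^{-j}\|v^0-\tilde x\|$,

(3) $\|v^{j+1}-v^\infty\|\le K\|v^j-v^\infty\|^2$.

**Proof.** We work in $\mathcal M(J)$, with constants that depend on the instance and on $\tilde x$. Let $\mathcal N$ be the null space of $G(\tilde x)$. Apply (4.1) to the absolute values of the nonzero components. It shows that, for $h\in\mathcal N$, each $A_l^Th$ is a multiple of $r_l(\tilde x)$. Thus $f$ is affine on $\tilde x+\mathcal N$ near $\tilde x$, and so it equals $f^*$ there.

For $v$ near $\tilde x$, let $\hat v$ be the nearest point of $\tilde x+\mathcal N$, and let $\epsilon=\|v-\hat v\|$. Since $g(\hat v)=0$,
$$g(v)=G(v)(v-\hat v)+O(\epsilon^2).$$
Since $v-\hat v\perp\mathcal N$, this gives $\|g(v)\|\asymp\epsilon$. As $G(v)\succeq0$, the step $h$ in (4.2) is $O(\epsilon)$, and
$$g(v+h)=-\|g(v)\|h+O(\epsilon^2)=O(\epsilon^2).$$
Hence $\epsilon_{j+1}=O(\epsilon_j^2)\le\epsilon_j/2$, and the steps from the $j$th onward have total length $O(\epsilon_j)$. The iterates therefore stay near $\tilde x$ and converge to a point of $\tilde x+\mathcal N$, with $\epsilon_j\le\|v^j-v^\infty\|=O(\epsilon_j)$. All three claims follow. ▪

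**Case 2. The vanishing components are not known.** Introduce variables $\omega_l\in\mathbb R^d$ and write $w=(x,\omega)$. Let $z_j(w)$, $j=1,\dots,2\tau d$, be the *slacks* $\omega_{li}\pm r_{li}(x)$, and let $dz_j$ be their linear parts. Put
$$\kappa=2p-1+2|p-2|\ge3,\qquad \nu=2\tau d\kappa^2\ge18,\qquad \mu=e^{-t}.$$
On the set $W$ where all slacks are positive, define
$$\Phi(w)=\sum_l\alpha_l\|\omega_l\|_p,\qquad F(w)=-\kappa^2\sum_j\log z_j(w),\qquad \Psi_t=\Phi/\mu+F .$$
We use the norms
$$\|h\|_{w,t}^2=h^T\nabla^2\Psi_t(w)h,\qquad [h]_w^2=\kappa^2\sum_j\big(dz_j(h)/z_j(w)\big)^2\le\|h\|_{w,t}^2 .$$
The dual norm of $\nabla F(w)$, with respect to either, is at most $\sqrt\nu$.

**Lemma 4.2.** *Suppose that $z_j(w+h)/z_j(w)\in[1/R,R]$ for all $j$. Then, on the segment from $w$ to $w+h$, the second derivatives of $\Phi$ and of $\Psi_t$ in the direction $h$ stay within a factor $R^\kappa$ of their values at $w$. Moreover, $\Psi_t$ is self-concordant.*

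**Proof.** Along the segment, each $z_j$, each $\omega_{li}$ and each $\|\omega_l\|_p$ stays within a factor $R$ of its initial value. Each summand in (4.1) therefore stays within a factor $R^\kappa$, and each barrier summand within a factor $R^2$. By the same count, the logarithmic derivative of each nonzero summand at $w$ has modulus at most $\kappa\max_j|dz_j(h)|/z_j(w)\le[h]_w$. The third derivative of $\Psi_t$ in the direction $h$ thus has modulus at most $\|h\|_{w,t}^3$. ▪

We recall three facts [14, §4.1] about a self-concordant function $\psi$ with positive definite Hessian. Let $r$ be the Hessian norm of $h$ at $w$. Let $\lambda$, the *Newton decrement*, be the dual norm of $\nabla\psi(w)$.

(S1) If $r<1$, then $w+h$ is in the domain, and $\nabla^2\psi(w+h)$ lies between $(1-r)^2\nabla^2\psi(w)$ and $(1-r)^{-2}\nabla^2\psi(w)$.

(S2) $\psi(w+h)\ge\psi(w)+\nabla\psi(w)^Th+r-\log(1+r)$, and $\psi(w)-\inf\psi\ge\lambda-\log(1+\lambda)$.

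(S3) If $\lambda\le1/4$, the minimizer is within $2\lambda$ of $w$ in the Hessian norm at $w$, and one Newton step reduces the decrement to at most $2\lambda^2$.

Let $\lambda_t(w)$ be the decrement of $\Psi_t$. This function is strictly convex with compact level sets, so it has a unique minimizer $w(t)$. These minimizers form the *central path*. The point $w^*=(x^*,|r^*|)$ has nonnegative slacks, and $\nabla\Phi=-\mu\nabla F$ on the path. Hence
$$\Phi(w(t))-f^*\le\mu\kappa^2\sum_j\Big(1-\frac{z_j(w^*)}{z_j(w(t))}\Big)\le\nu\mu. \tag{4.3}$$

We follow the path in the coordinates $\zeta_j(t)=\log z_j(w(t))$. Differentiating $\nabla\Psi_t(w(t))=0$ gives $\zeta_j'(t)=\pi_j(w(t),t)$, where
$$\pi_j(w,t)=dz_j\big(\nabla^2\Psi_t(w)^{-1}\nabla F(w)\big)\big/z_j(w).$$

**Lemma 4.3.** *If $\|w'-w\|_{w,t}\le r$ and $|t'-t|\le r$, with $r\le1/100$, then*
$$|\pi_j(w',t')-\pi_j(w,t)|\le10r\sqrt\nu.$$
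*In addition, $|\zeta_j'|\le\sqrt\nu$ and $|\zeta_j''|\le10\nu$.*

**Proof.** The number $\pi_j$ is the product of $dz_j/z_j$, the inverse Hessian and $\nabla F$. The outer factors have dual norms at most $1$ and $\sqrt\nu$. On passing to $(w',t')$, the first factor changes by a relative amount at most $2r$. By (S1), the second changes by a relative amount at most $4r$. The third changes by at most $2r$ in the dual norm. The total change is at most
$$(1+2r)(1+4r)(\sqrt\nu+2r)-\sqrt\nu\le10r\sqrt\nu .$$
The remaining bounds follow because the path has speed at most $\sqrt\nu$ in the Hessian norm. ▪

## 5. Degeneracy.

Random weights do not remove degeneracy in the sense of [5], since a group of new facilities can coincide for an open set of weights. Nor do they keep the nonzero $\rho_l$ away from zero. We show that they nevertheless control $\Lambda$.

In this section the positions and the interaction graph are fixed, and $\alpha$ ranges over $(0,1]^\tau$. Let $\mathcal D$ be the set of nonzero $l_p$ distances between existing facilities, so that $|\mathcal D|\le\tau^2$.

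Fix $0<\gamma<1/\tau$. For a nonempty set $I$ of terms, call $\alpha$ *$I$-loose* if there are a minimizer $x$ and a vector $h$ such that $R=\max_{l\in I}\|r_l(x)\|_p$ is positive and
$$\begin{aligned}\|r_l(x)\|_p&\ge R/\gamma&&(l\notin I),\\ \|r_l(x-h)\|_p&\le\gamma R&&(l\in I),\\ \|A_l^Th\|_p&\le2\tau R&&(\text{all } l).\end{aligned} \tag{5.1}$$
Informally, the terms in $I$ form clusters that are small compared with their surroundings and could be made much smaller still.

**Lemma 5.1.** *Suppose that a minimizer $x$ has a residual of length $\rho>0$, and that $\mathcal D$ does not meet $[\gamma^\tau\rho,\gamma^{-\tau}\rho]$. Then $\alpha$ is $I$-loose for some $I$.*

**Proof.** Start with $R=\rho$. While some residual length lies in $(R,R/\gamma)$, replace $R$ by that length. The process ends with $\rho\le R\le\gamma^{1-\tau}\rho$. Let $I$ consist of the terms of length at most $R$. The first line of (5.1) then holds.

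Consider the graph with edge set $I$ in which each existing facility has its own vertex. Two existing facilities in one component are at distance at most $\tau R\le\gamma^{-\tau}\rho$. By hypothesis their distance is then less than $\gamma^\tau\rho\le\gamma R$.

In each component choose a root, taking an existing facility if there is one. Move every new facility to its root, and call the result $x-h$. This gives the second line of (5.1). No facility moves farther than $\tau R$, which gives the third. ▪

Looseness requires an almost exact balance between the forces inside and outside the clusters. The next lemma shows that a small change in the weights destroys this balance.

**Lemma 5.2.** *Let $\alpha'$ be obtained from $\alpha$ by adding $s>0$ to each weight in $I$. If $\alpha$ and $\alpha'$ lie in $(0,1]^\tau$ and both are $I$-loose, then $s\le C\tau^3\gamma^{1/\bar q}$.*

**Proof.** Let $x,h,R$ and $x',h',R'$ be as in (5.1), and let $u$ and $u'$ be corresponding Lagrange vectors.

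*Part 1* [The forces outside $I$ hardly change.]

Raising weights cannot lower the optimal value, so $x$ is within $s\tau R\le\tau R$ of optimal for $\alpha'$. Applying (2.2) for $\alpha'$ gives, for $l\notin I$,
$$\alpha_l\big(\|r_l(x)\|_p-u_l'^Tr_l(x)\big)\le\tau R\le\tau\gamma\|r_l(x)\|_p .$$
Since $u_l^Tr_l(x)=\|r_l(x)\|_p$, it follows that $\|u_l+u_l'\|_q\ge2-\tau\gamma/\alpha_l$.

The $l_q$ norm is uniformly convex [9]: two vectors in its unit ball whose sum has norm at least $2-a$ are at distance at most $Ca^{1/\bar q}$. As $\alpha_l\le1$, we obtain
$$\alpha_l\|u_l-u_l'\|_q\le C(\tau\gamma)^{1/\bar q}\qquad(l\notin I).$$

*Part 2* [Comparison of the two equilibria.]

Apply the last equation of (2.1) to $h'$ for both weight vectors, and subtract:
$$\sum_{l\in I}(\alpha_l'u_l'-\alpha_lu_l)^TA_l^Th'=\sum_{l\notin I}\alpha_l(u_l-u_l')^TA_l^Th'\le C\tau^2(\tau\gamma)^{1/\bar q}R' .$$
For $l\in I$ the vector $A_l^Th'$ is within $\gamma R'$ of $r_l(x')$. Thus
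$$u_l'^TA_l^Th'\ge\|r_l(x')\|_p-\gamma R',\qquad u_l^TA_l^Th'\le\|r_l(x')\|_p+\gamma R'.$$
The sum over $I$ is therefore at least $(s-2\tau\gamma)R'$. Dividing by $R'$ proves the lemma. ▪

**Theorem 5.1.** *Assume that*

(1) *the positions $y_i$ and the interaction graph are fixed, and*

(2) *the weights are independent, with values in $(0,1]$ and densities at most $\phi$.*

*Then, for $0<\delta<1$, with probability at least $1-\delta$,*
$$\Lambda\le C\tau^5(\phi/\delta)\log(2\phi/\delta).$$

**Proof.**

*Part 1* [The nonzero optimal lengths lie in a few windows.]

By Lemma 5.2 and Fubini's theorem, the $I$-loose weights have Lebesgue measure at most $2^\tau C\tau^3\gamma^{1/\bar q}$. The probability that $\alpha$ is loose for some $I$ is thus at most $(4\phi)^\tau C\tau^3\gamma^{1/\bar q}$. Taking $\log(1/\gamma)=C\tau\log(2\phi/\delta)$ makes this at most $\delta/2$.

Put $H=\tau\log(1/\gamma)$. Outside this event, Lemma 5.1 shows that $\log\rho_l$ is within $H$ of the set $\log\mathcal D$ whenever $\rho_l>0$. Let $\mathcal W$ be the $(H+1)$-neighborhood of $\log\mathcal D$. Its measure is at most $V=2\tau^2(H+1)$.

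*Part 2* [Each length is stable relative to its own size.]

Fix $l$ and all the other weights. The optimal value $f^*(a)$ is a concave function of $a=\alpha_l\in(0,\infty)$. Its right derivative $\rho(a)$ is nonnegative and nonincreasing. For all but countably many $a$, it equals $\rho_l$ at every minimizer.

Let $\chi(a)$ be the measure of $\mathcal W\cap(-\infty,\log\rho(a)]$. This function is monotone, with values in $[0,V]$. By the weak-type Hardy–Littlewood maximal inequality, the condition
$$|\chi(a')-\chi(a)|\le L|a'-a|\qquad\text{for all }a'>0 \tag{5.2}$$
fails only on a set of $a$ of measure at most $CV/L$.

Discard that set, the countable set above, and all $a$ within $1/L$ of $0$ or of $\inf\{a':\rho(a')=0\}$. If $L=CV\tau\phi/\delta$, the discarded values have probability at most $\delta/(2\tau)$. Hence, with probability at least $1-\delta$, the conclusion of Part 1 holds and no weight is discarded. We claim that in this event
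$$|\rho(\alpha_l+s)-\rho_l|\le2L\rho_l|s|\qquad(|s|<1/L). \tag{5.3}$$

If $\rho_l=0$, both sides vanish. If $\rho_l>0$, then $\mathcal W$ contains $[\log\rho_l-1,\log\rho_l+1]$. Condition (5.2) then forces $|\log\rho(\alpha_l+s)-\log\rho_l|\le L|s|<1$, which implies (5.3).

*Part 3* [Stability implies growth.]

Integrating (5.3), we find that for every $x$ and $|s|<1/L$,
$$f(x)+s\|r_l(x)\|_p\ge f^*(\alpha_l+s)\ge f^*+s\rho_l-L\rho_ls^2 .$$
Put $b=\|r_l(x)\|_p-\rho_l$. If $b\ne0$, the choice $s=-b/(2L(\rho_l+|b|))$ yields
$$f(x)-f^*\ge\bar e_l(r_l(x))/(4L).$$
This inequality is trivial if $b=0$. Since $\alpha_l\le1$, we conclude that $\Lambda\le4L$. ▪

## 6. The Minimization Algorithm.

The algorithm maintains a point $w$ near $w(t)$, a step length $\Delta\ge\Delta_0=\log(10\nu)$, and a projected Newton iterate $v^k$. It is deterministic and does not use $\Lambda$.

To *center* means to take Newton steps on $\Psi_t$ until
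$$\lambda_t(w)\le e^{-(8\kappa+18)\Delta}. \tag{6.1}$$
The long step used in step 2 is described in §7.

**MINIMIZATION ALGORITHM**

(1) Choose any $x^0$, and stop if $f(x^0)=0$. Set $\mu_0=2f(x^0)$, $t\leftarrow t_0=-\log\mu_0$ and $\omega_{li}=2\kappa^2d^{1/q}\mu_0/\alpha_l$. Set $w\leftarrow(x^0,\omega)$, $\Delta\leftarrow\Delta_0$, $v^0=x^0$ and $k\leftarrow1$. Center.

(2) [Try a long step.] If the long step is accepted, replace $w$ by its result, set $t\leftarrow t+\Delta$ and then $\Delta\leftarrow\frac32\Delta$, and go to 5.

(3) [Reduce the step length.] If $\Delta>\Delta_0$, set $\Delta\leftarrow\frac23\Delta$ and go to 5.

(4) [Take short steps.] Increase $t$ by $\Delta_0$ in $\lceil10\sqrt\nu\Delta_0\rceil$ equal increments. After each increment take one Newton step on $\Psi_t$.

(5) Center. Let $\hat x^k$ be the $x$-part of $w$, and let $t_k=t$ and $\mu_k=e^{-t}$.

(6) [Estimate the manifold.] Set $J_k=\{(l,i):|r_{li}(\hat x^k)|\le1/k\}$.

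(7) [Continue or restart.] Set $v=v^{k-1}$ if all of the following hold:

- $v^{k-1}\in\mathcal M(J_k)$,
- $f(v^{k-1})\le f(\hat x^k)+1/k$,
- $|r_{li}(v^{k-1})|\ge\tfrac12|r_{li}(\hat x^k)|$ for all $(l,i)\notin J_k$.

Otherwise *restart*, taking for $v$ the orthogonal projection of $\hat x^k$ onto $\mathcal M(J_k)$.

(8) [Take the projected Newton step.] Obtain $v^k$ from $v$ by (4.2) on $\mathcal M(J_k)$. If $\mathcal M(J_k)$ is empty, or a component outside $J_k$ vanishes at $v$, set $v^k=\hat x^k$ instead.

(9) Set $x^k=v^k$ if $f(v^k)\le f(\hat x^k)+\mu_k$, and $x^k=\hat x^k$ otherwise. Set $k\leftarrow k+1$ and go to 2.

## 7. The Long Step.

The long step extrapolates the logarithms of the slacks linearly. Accurate slacks are not sufficient, because $\Psi_t$ may have an arbitrarily narrow valley. A least-squares problem therefore brings the prediction into the valley, and a regularized Newton step then corrects it. Put
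$$\Theta=e^\Delta\ge10\nu,\qquad U=\Theta^{4\kappa+4},\qquad \eta=\Theta^{-8\kappa-14}=\Theta^{-6}U^{-2}.$$

**LONG STEP ALGORITHM**

Step 1: (Predict) Set $\hat z_j=z_j(w)\exp(\Delta\pi_j(w,t))$, and define $N(\cdot)^2=\kappa^2\sum_j(z_j(\cdot)/\hat z_j-1)^2$.

Step 2: (Project) Let $\tilde w$ minimize $\eta^{-2}N(\tilde w)^2+\Theta^{-2\kappa-2}\|\tilde w-w\|_{w,t}^2$. Reject the step if $\tilde w\notin W$.

Step 3: (Correct) Let $h$ minimize $\nabla\Psi_{t+\Delta}(\tilde w)^Th+\frac12\|h\|^2_{\tilde w,t+\Delta}+\frac{U}{2\eta}[h]_{\tilde w}^2$.

Step 4: (Test) Accept $\tilde w+h$ if it lies in $W$ and $\lambda_{t+\Delta}(\tilde w+h)\le1/\Theta$. Otherwise reject.

The following theorem shows that acceptance is guaranteed by the shape of the path alone.

**Theorem 7.1.** *Assume that $\Delta\ge\Delta_0$, that (6.1) holds, and that*
$$|\zeta_j(t+\Delta)-\zeta_j(t)-\Delta\zeta_j'(t)|\le\eta/\Theta\qquad\text{for all }j. \tag{7.1}$$
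*Then the long step is accepted.*

**Proof.** Write $w^\circ=w(t)$, $w'=w(t+\Delta)$, $\mu'=\mu/\Theta$ and $\lambda=\lambda_t(w)\le\eta\Theta^{-4}$.

*Part 1* [The prediction is accurate.]

By (S3) and Lemma 4.3,
$$|\log\hat z_j-\zeta_j(t)-\Delta\zeta_j'(t)|\le2\lambda+20\lambda\sqrt\nu\Delta\le\eta/\Theta.$$
With (7.1) this gives $|z_j(w')/\hat z_j-1|\le4\eta/\Theta$. Hence $N(w')\le\eta$.

*Part 2* [The new center is not too far away.]

Let $R_j=z_j(w')/z_j(w^\circ)$. The equations of the path give
$$(\nabla\Phi(w')-\nabla\Phi(w^\circ))^T(w'-w^\circ)+\kappa^2\sum_j(\mu R_j+\mu'/R_j)=\nu(\mu+\mu')\le2\nu\mu .$$
Every term on the left is nonnegative. Thus $R_j\le\Theta/45$ and $1/R_j\le\Theta^2/45$.

The first term is the integral of the second derivative of $\Phi$ along the segment. Lemma 4.2 with $R=\Theta^2$ therefore gives
$$\|w'-w^\circ\|^2_{w^\circ,t}\le2\nu\Theta^{2\kappa}+\nu\Theta^2\le\Theta^{2\kappa+1}.$$
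By (S1) and (S3), $\|w'-w\|_{w,t}\le\Theta^{\kappa+1}$.

*Part 3* [The projected point has a moderate gap.]

The objective of Step 2 is at most $2$ at $w'$. Hence $N(\tilde w)\le\sqrt2\eta$ and $\|\tilde w-w\|^2_{w,t}\le2\Theta^{2\kappa+2}$. It follows that $\tilde w\in W$, that $[w'-\tilde w]_{\tilde w}\le3\eta$, and that $z_j(\tilde w)/z_j(w)\in[\Theta^{-2},\Theta^2]$. By Lemma 4.2,
$$\Psi_t(\tilde w)-\Psi_t(w)\le2\lambda\Theta^{\kappa+1}+\Theta^{4\kappa+2}.$$
We also have $\Psi_t(w)-\Psi_t(w')\le\Psi_t(w)-\Psi_t(w^\circ)\le2\lambda^2$ and $|F(\tilde w)-F(w')|\le6\eta\sqrt\nu\le1$. Since $\Psi_{t+\Delta}=\Theta\Psi_t-(\Theta-1)F$,
$$U_0:=\Psi_{t+\Delta}(\tilde w)-\Psi_{t+\Delta}(w')\le2\Theta^{4\kappa+3}+\Theta\le U .$$

*Part 4* [The correction removes the gap.]

Write $\Psi=\Psi_{t+\Delta}$, $g=\nabla\Psi(\tilde w)$, $Q(a)=\frac12\|a\|^2_{\tilde w,t+\Delta}$ and $[a]=[a]_{\tilde w}$. Suppose that $[a]\le r<1$. Lemma 4.2 applies with $R=(1-r/\kappa)^{-1}$, and $R^\kappa\le(1-r)^{-1}$. Thus
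$$(1-r)Q(a)\le\Psi(\tilde w+a)-\Psi(\tilde w)-g^Ta\le Q(a)/(1-r). \tag{7.2}$$

Take $a=w'-\tilde w$ and $r=3\eta$. Expanding about the minimizer $w'$, with the same bounds on the second derivative, gives $U_0\ge(1-r)Q(a)$. So $Q(a)\le2U$. By (7.2), the objective of Step 3 at $a$ is at most $-U_0+6\eta U+\frac92\eta U$. Consequently
$$g^Th+Q(h)\le-U_0+11\eta U. \tag{7.3}$$

Now let $r=[h]$ and $V=Q(h)+Ur^2/(2\eta)$. Optimality of $h$ gives $g^Th=-2V$. Apply (7.2) to $sh$ with $s=1/(2\max\{1,r\})$:
$$-U\le\Psi(\tilde w+sh)-\Psi(\tilde w)\le-2sV+2s^2Q(h)\le-sV.$$
Hence $Ur^2/(2\eta)\le V\le2U\max\{1,r\}$. This forces $r\le2\sqrt\eta$ and $Q(h)\le V\le2U$. In particular $\tilde w+h\in W$. By (7.2) and (7.3),
$$\Psi(\tilde w+h)-\Psi(w')\le11\eta U+8\sqrt\eta\,U\le10\Theta^{-3}.$$
Since $\Theta\ge180$, (S2) shows that the decrement at $\tilde w+h$ is at most $1/\Theta$. ▪

## 8. Convergence Properties.

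We measure work by the number of linear systems solved. Their structure is described in §9.

### Global Convergence

**Theorem 8.1.** *For every instance of P and every $x^0$,*

(1) *the initialization, and each iteration that executes step 4, solves $O(\sqrt\nu\Delta_0)$ linear systems, while every other iteration solves $O(1)$,*

(2) *$f(x^k)-f^*\le3\nu\mu_k$ and $\mu_k\le\mu_0(10\nu)^{-k/2}$, and*

(3) *for $0<\varepsilon<1$, we have $f(x^k)-f^*\le\varepsilon f(x^0)$ after $O(\sqrt\tau\log(2\tau/\varepsilon))$ linear systems.*

**Proof.**

*Part 1.* The initial point lies in $W$. There $\nabla\Psi_{t_0}^Th=\kappa^2\sum_j(\pm r_{li}/\omega_{li})\,dz_j(h)/z_j$, where $z_j=\omega_{li}\pm r_{li}$. Hence
$$\lambda_{t_0}\le\sqrt2\,\kappa\sum_{l,i}|r_{li}|/\omega_{li}\le\sqrt2/(4\kappa)\le1/8 .$$
If $\lambda_t\le1/8$ and $0\le s\le1/(10\sqrt\nu)$, then
$$\lambda_{t+s}\le e^s\lambda_t+(e^s-1)\sqrt\nu\le1/4 .$$
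By (S3), each Newton step in step 4 therefore restores the bound $1/8$.

Again by (S3), centering takes $O(\log\Delta_0)$ Newton steps after step 1 or step 4. It takes $O(1)$ steps after an accepted long step, and none after step 3.

*Part 2.* After centering, convexity and (S3) give
$$\Phi(w)-\Phi(w(t))\le\mu(\lambda_t+\sqrt\nu)\,2\lambda_t\le\nu\mu.$$
Since $f(\hat x^k)\le\Phi(w)$, the first bound follows from (4.3) and step 9. The reductions of $\Delta$ never outnumber the accepted long steps. So at least half of the first $k$ iterations advance $t$, each by at least $\Delta_0$.

*Part 3.* It suffices to advance $t$ by $\log(6\nu/\varepsilon)$. This takes $O(1+\log(6\nu/\varepsilon)/\Delta_0)$ iterations, and Part 1 bounds the cost of each. ▪

### Asymptotic Convergence Rate

Call a set or function *definable* if it is first-order definable, with parameters, in the real field with the power functions $s\mapsto s^a$ ($s>0$, $a\in\mathbb R$). A function of $t$ is called definable if it is definable as a function of $\mu=e^{-t}$. Miller [12] proved that this structure is o-minimal and polynomially bounded. We use two standard consequences [7].

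(D1) For each definable family of functions of one variable there is a number $K$ such that every member is continuous and monotone on each interval left after removing at most $K$ points.

(D2) A definable function of $\mu$ is bounded near $0$ by some power $\mu^{-K}$. If it is bounded, it converges as $\mu\to0$ with error $O(\mu^a)$ for some $a>0$. The constants depend on the function.

The first lemma says that the members of a bounded definable family are almost constant away from a few values of $t$.

**Lemma 8.1.** *Let $\chi(a,v,t)\in[0,1]$ be definable and $1$-Lipschitz in $v$. There are constants $K$ and $c_0>0$, depending only on $\chi$, with the following property. For every $a$ and $R\ge1$ there is a nonempty set $\mathcal B$ of at most $K$ reals such that, if $D=\operatorname{dist}(t,\mathcal B)\ge K\log(2R)$, then*
$$|\chi(a,v,t+s)-\chi(a,v,t)|\le e^{-c_0D}\qquad(\|v\|\le R,\ 0\le s\le D/2).$$

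**Proof.** Let $\operatorname{osc}(a,R,t)$ be the supremum of the left side over $\|v\|\le R$ and $0\le s\le1$. This function is definable. For $0<\gamma<1$, let $\ell(\gamma)$ be the supremum, over all $a$, of the lengths of the intervals on which $\operatorname{osc}(a,1/\gamma,\cdot)\ge\gamma$. Put $\ell(\gamma)=0$ if there are none.

We claim that $\ell(\gamma)$ is finite. Take a finite $\gamma/4$-net of the ball of radius $1/\gamma$. For each $t$ in such an interval, the function $\chi(a,v,\cdot)$ varies by at least $\gamma/4$ on $[t,t+1]$ for some net point $v$. By (D1), the total variation of $\chi(a,v,\cdot)$ is bounded independently of $a$ and $v$. The claim follows.

The function $e^{\ell(\gamma)}$ is a supremum of ratios of values of $\mu$, so it is definable. By (D2), $\ell(\gamma)\le K_1\log(1/\gamma)$ for some $K_1>0$ and all small $\gamma$.

Let $\mathcal B$ be a nonempty set given by (D1) for $\operatorname{osc}(a,R,\cdot)$, and put $\gamma=e^{-D/(2K_1)}$. If $D$ exceeds a large enough multiple of $\log(2R)$, then $\gamma$ is small and $1/\gamma\ge R$. Suppose that $\operatorname{osc}(a,R,t)\ge\gamma$. By monotonicity the same inequality holds on an interval of length $D$. Then $D\le\ell(\gamma)\le D/2$, a contradiction.

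Thus $\operatorname{osc}(a,R,t)<e^{-D/(2K_1)}$. Apply this bound at $t,t+1,\dots$, up to $t+D/2$, where the distance to $\mathcal B$ is at least $D/2$. The total change is at most $(1+D/2)e^{-D/(4K_1)}$, which proves the lemma for suitable $K$ and $c_0$. ▪

Let $\mathcal B$ be finite and nonempty. We call the path *$(\mathcal B,\Omega,c_0)$-straight* if, whenever $D=\operatorname{dist}(t,\mathcal B)\ge\Omega$, there are numbers $a_j$ with
$$|\zeta_j(t+s)-\zeta_j(t)-a_js|\le e^{-c_0D}\qquad(0\le s\le D/2,\ \text{all } j). \tag{8.1}$$
Both this property and the conclusion of Lemma 8.1 survive when $\mathcal B$ is enlarged.

**Lemma 8.2.** *If the path is $(\mathcal B,\Omega,c_0)$-straight and $t_0\in\mathcal B$, then, with constants that may also depend on $c_0$,*

(1) *$\Delta\ge c\,(\operatorname{dist}(t,\mathcal B)-\Omega)$ at the end of every iteration,*

(2) *step 4 is executed $O(|\mathcal B|(1+\Omega/\Delta_0))$ times in all, and*

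(3) *$t$ reaches $t_0+T$ after $O\big(|\mathcal B|\,(\sqrt\nu(\Omega+\Delta_0)+\log(1+T))\big)$ linear systems.*

**Proof.** Use (8.1) at $s=e^{-c_0D/2}$ together with $|\zeta_j''|\le10\nu$. For $D\ge\max\{\Omega,2\Delta\}$ this gives $|\zeta_j'(t)-a_j|\le6\nu e^{-c_0D/2}$, so the left side of (7.1) is at most $\Theta^2e^{-c_0D/2}$.

Put $\bar D(t)=\max\{0,\operatorname{dist}(t,\mathcal B)-\Omega\}$. By Theorem 7.1 there is a constant $C_1\ge2$ such that the long step is accepted whenever $\bar D(t)\ge C_1\Delta$.

*Part 1.* We show by induction that $\bar D(t)\le2C_1\Delta$. Initially $\bar D=0$. In terms of the old step length $\Delta$, the new value of $\bar D$ is at most $(2C_1+1)\Delta$ after an accepted step, $C_1\Delta$ after step 3, and $(C_1+1)\Delta$ after step 4. The new step lengths are $\frac32\Delta$, $\frac23\Delta$ and $\Delta$ respectively. The inequality is preserved in each case.

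*Part 2.* Step 4 starts within $\Omega+C_1\Delta_0$ of $\mathcal B$, and each execution advances $t$ by $\Delta_0$.

*Part 3.* By Part 1, each iteration that advances $t$ contributes at least $1/(2C_1+2)$ to the integral of $1/(\bar D+\Delta_0)$. On the other hand,
$$\int_{t_0}^{t_0+T}\frac{dt}{\bar D(t)+\Delta_0}\le2|\mathcal B|\big(\Omega/\Delta_0+\log(1+T)\big).$$
At least half of the iterations advance $t$, so this bounds their total number. Combine this with Part 2 and Theorem 8.1(1). ▪

We can now obtain the conclusions of Theorems 8.1 and 8.2 of [5], convergence to a minimizer at a quadratic rate, without their hypotheses.

**Theorem 8.2.** *For every instance of P and every $x^0$ with $f(x^0)>0$,*

(1) *all but finitely many iterations solve $O(1)$ linear systems,*

(2) *$\{x^k\}$ converges to a minimizer $x^\infty$, and*

(3) *$\|x^{k+1}-x^\infty\|\le L\|x^k-x^\infty\|^2$ for all large $k$, where $L$ may depend on the instance and on $x^0$.*

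**Proof.** In this proof constants may depend on the instance and on $x^0$.

*Part 1* [The manifold is identified.]

The path and the slopes $\zeta_j'$ are definable. Apply Lemma 8.1 to the functions $\frac12+\zeta_j'/(2\sqrt\nu)$ and integrate. This shows that the path is $(\mathcal B,\Omega,c_0)$-straight for some $\mathcal B$, $\Omega$ and $c_0$. Lemma 8.2(2) and Theorem 8.1(1) now give (1).

By (4.3) the path is bounded for $t\ge t_0$. By (D2), its $x$-part converges to a minimizer $\bar x$, with error bounded by a positive power of $\mu$. By Lemma 8.2(1), (6.1) and (S3), the distance from $\hat x^k$ to the $x$-part of $w(t_k)$ is also bounded by a positive power of $\mu_k$. Hence $\|\hat x^k-\bar x\|=O(\vartheta^k)$ for some $\vartheta<1$. For large $k$, therefore,
$$J_k=J:=\{(l,i):r_{li}(\bar x)=0\}.$$

*Part 2* [There are finitely many restarts.]

Suppose that a restart occurs at a large index $k$. The point $v$ is then within $O(\vartheta^k)$ of $\bar x$. By Lemma 4.1, its $j$th projected Newton iterate is within $O(\vartheta^k)$ of $\bar x$ and has objective value $f^*+O(2^{-j}\vartheta^k)$. If $k$ is large enough, this value is at most $f^*+1/(k+j)$ for all $j$, and the components outside $J$ pass their test in step 7. No further restart occurs.

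*Part 3* [The rate.]

For large $k$ the tests of step 7 are always passed. Thus $f(v^k)\to f^*$, and the components outside $J$ stay away from zero. Any cluster point of $\{v^k\}$ is then a minimizer whose vanishing components are exactly those in $J$. Lemma 4.1, applied at such a point, shows that $\{v^k\}$ converges Q-quadratically to a minimizer $x^\infty$.

In particular $f(v^k)-f^*\le\exp(-c2^k)$ for large $k$. The step length grows by at most a factor $3/2$ per iteration, so $\mu_k\ge\exp(-C(3/2)^k)$. Step 9 therefore selects $x^k=v^k$ for all large $k$. ▪

### Position-Independent Convergence Rate

It remains to bound $|\mathcal B|$, $\Omega$ and $c_0$ without reference to the positions. We apply Lemma 8.1 only to single terms and to pairs of terms, so that its constants depend only on $d$ and $p$. Spanning trees of the interaction graph then join the terms together.

**Lemma 8.3.** *If $\Lambda<\infty$, the path is $(\mathcal B,\,C\log(\nu\Lambda),\,c)$-straight for a set $\mathcal B$ with $|\mathcal B|\le C\tau^2$.*

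**Proof.** Call a quantity *moderate* if its norm is at most $(\nu\Lambda)^C$.

*Part 1* [Normalization of one term.]

For $r,\omega\in\mathbb R^d$ define
$$E_l(r,\omega)=\alpha_l(\|\omega\|_p-u_l^Tr),\qquad \psi_l(r,\omega)=E_l(r,\omega)/\mu-\kappa^2\sum_i\log(\omega_i^2-r_i^2).$$
Then $E_l\ge0$ when $\omega\ge|r|$, and $\sum_lE_l=\Phi-f^*$ by (2.1).

Let $\hat\psi_l(r)=\min_{\omega>|r|}\psi_l(r,\omega)$, attained at $\omega_l(r)$. The $x$-part of $w(t)$ minimizes $\sum_l\hat\psi_l(r_l(x))$. Since $\nabla_\omega\psi_l=0$ at $\omega_l(r)$, the second and third derivatives of $\hat\psi_l$ in a direction $h$ equal those of $\psi_l$ in the direction $(h,\omega_l'(r)h)$. Thus $\hat\psi_l$ is self-concordant. Moreover, the logarithm of each slack of $(r,\omega_l(r))$ has derivative at most $1$ with respect to the Hessian norm of $\hat\psi_l$.

Let $\beta_{li}(t)=\theta_{li}^{-1}(\mu)$, and introduce coordinates $\xi\in\mathbb R^d$ by
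$$r_i=r_{li}^*+\beta_{li}(t)\,\xi_i .$$
For each slack $z_j$ of the term, let $\sigma_j(t)$ be its maximum over the compact set
$$\mathcal K_l(t)=\{(r,\omega):\ \|\xi\|_\infty\le1,\ \omega\ge|r|,\ E_l(r,\omega)\le\mu\}.$$
This maximum is positive. For $s\ge0$ we have $\mathcal K_l(t+s)\subset\mathcal K_l(t)$. By (3.2) and convexity, contraction by the factor $e^{-s}$ toward $(r_l^*,|r_l^*|)$ maps $\mathcal K_l(t)$ into $\mathcal K_l(t+s)$. Hence $-\log\sigma_j$ is nondecreasing and $1$-Lipschitz.

The *record* of $\xi$ at time $t$ is the vector consisting of

- $\xi$ itself,
- the gradient and Hessian of $\hat\psi_l$ with respect to $\xi$,
- the $2d$ ratios $z_j(r,\omega_l(r))/\sigma_j(t)$.

Let $\Gamma_l(t)$ be the set of all records at time $t$. The logarithms disappear on differentiation. So $\Gamma_l$, $\sigma_j$ and $\beta_{li}$ belong to definable families, with parameters $(\alpha_l,r_l^*,u_l)$, that depend only on $d$ and $p$.

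*Part 2* [On the path, each record and each ratio $\sigma_j/z_j$ is moderate.]

Let $(r,\omega)$ be the part of $w(t)$ that belongs to term $l$, with coordinates $\xi$. By (4.3), (3.4) and (3.2),
$$E_l(r,\omega)\le\nu\mu,\qquad\|\xi\|_\infty\le C\nu\Lambda .$$
Contracting toward $(r_l^*,|r_l^*|)$ gives $z_j\le C\nu\Lambda\,\sigma_j$.

Let $r'$ have coordinates $\xi+\xi'$, where $\|\xi'\|_\infty\le1$. By (3.3) and (3.2), $E_l(r',|r'|)/\mu$ is moderate. At the midpoint of $(r,\omega)$ and $(r',|r'|)$, every slack is at least half of its value at $(r,\omega)$. Consequently $\hat\psi_l$ exceeds its value at $\xi$ by at most a moderate amount on the cube of radius $1/2$ about $\xi$. By convexity its gradient at $\xi$ is moderate. By the first inequality of (S2), so is its Hessian.

Finally, let $(r',\omega')\in\mathcal K_l(t)$ have slacks $z_j'$. Convexity of $E_l$ and the equation $\nabla_\omega\psi_l(r,\omega)=0$ give
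$$1\ge\frac{E_l(r',\omega')-E_l(r,\omega)}{\mu}\ge\nabla\hat\psi_l(r)^T(r'-r)+\kappa^2\sum_j\Big(\frac{z_j'}{z_j}-1\Big),$$
where the sum runs over the slacks of the term. The inner product is moderate, as one sees in the coordinates $\xi$. Hence $\sigma_j/z_j$ is moderate.

*Part 3* [The set $\mathcal B$.]

Apply Lemma 8.1, with a moderate $R$ that bounds the records of Part 2, to the following functions:

- $\min\{1,\operatorname{dist}(v,\Gamma_l(t))\}$, for each $l$,
- the right derivative of $-\log\sigma_j$, for each $j$,
- $\min\{1,\beta_{ki}/(2\beta_{li})\}$, for each $k$, $l$ and $i$.

Let $\mathcal B$ be the union of the resulting sets. It has $O(\tau^2)$ elements.

Fix $t$ with $D=\operatorname{dist}(t,\mathcal B)\ge C\log(\nu\Lambda)$, and let $t'=t+s$ with $0\le s\le D/2$. Call a quantity *negligible* if it is bounded by a moderate multiple of $e^{-cD}$. When the constant in the lower bound on $D$ is large enough, each negligible quantity below is smaller than the reciprocal of any of the moderate quantities that occur.

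*Part 4* [Coordinates for the whole problem.]

For each $i$, take a minimum spanning tree $\mathcal T_i$ of the interaction graph with edge lengths $\beta_{li}(t)$. Keep these trees at time $t'$. At either time, the numbers $\xi_{li}$ with $l\in\mathcal T_i$ form a system $X\in\mathbb R^{nd}$ of affine coordinates for $x$. For any edge $l$,
$$\xi_{li}=\sum_k\pm\frac{\beta_{ki}}{\beta_{li}}\,\xi_{ki},$$
where $k$ runs over the path in $\mathcal T_i$ that joins the ends of $l$. Write this as $\xi_l=P_lX$. By minimality of the trees, the entries of $P_l(t)$ have modulus at most $1$. By Part 3, $P_l(t')-P_l(t)$ is negligible.

Let $X^\circ$ be the coordinates of the path at time $t$, and let $g_l$ and $H_l$ be the gradients and Hessians in its records. Then
$$\sum_lP_l(t)^Tg_l=0,\qquad H:=\sum_lP_l(t)^TH_lP_l(t)\succeq(\nu\Lambda)^{-C}I . \tag{8.2}$$

The first relation is stationarity. For the second, let $Y^THY\le1/4$. By Part 1, the displacement $Y$ lifts to a displacement $h$ of $w=w(t)$ with $\|h\|_{w,t}\le1/2$. By (S1), $\Psi_t(w+h)\le\Psi_t(w)+1/2$. By convexity, $F(w+h)\ge F(w)-\sqrt\nu/2$. Thus $\Phi(w+h)-f^*\le2\nu\mu$. By (3.4) and (3.2), both $X^\circ+Y$ and $X^\circ$ have entries $O(\nu\Lambda)$. So $Y$ is moderate, which proves (8.2).

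*Part 5* [The same coordinates are almost central at time $t'$.]

By Part 3, each $\Gamma_l(t')$ contains a record that differs negligibly from the record of the path at time $t$. Its first component differs negligibly from $P_l(t')X^\circ$, and its Hessian is moderate. By (S1) and Part 1, the record of $P_l(t')X^\circ$ at time $t'$ also differs negligibly from the record of the path at time $t$.

Now sum over $l$ and use (8.2). At time $t'$ and at the point $X^\circ$, the function $\sum_l\hat\psi_l$ has a negligible gradient, and its Hessian has a moderate inverse. Its decrement is therefore negligible. By (S3), (S1) and Part 1, the logarithms of the slacks at this point differ negligibly from $\zeta_j(t')$.

Since $\sigma_j/z_j$ is moderate, we conclude that
$$\big(\zeta_j(t')-\log\sigma_j(t')\big)-\big(\zeta_j(t)-\log\sigma_j(t)\big)$$
is negligible. Let $a_j$ be the right derivative of $\log\sigma_j$ at $t$. By Part 3,
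$$|\log\sigma_j(t')-\log\sigma_j(t)-a_js|\le De^{-cD}.$$
The left side of (8.1) is thus at most $((\nu\Lambda)^C+D)e^{-cD}$. This is at most $e^{-cD/2}$ once the constant in the lower bound on $D$ is large enough. ▪

The main result now follows.

**Theorem 8.3.** *There is a constant $C$, depending only on $d$ and $p$, for which the following statements hold.*

(1) *Assume that $\Lambda<\infty$, and let $x^*$ be the unique minimizer. For every $x^0$ and every $0<\varepsilon\le1/16$, the inequalities*
$$f(x^k)-f^*\le\|x^k-x^*\|_\alpha\le\varepsilon f(x^0) \tag{8.3}$$
*hold from some iteration onward, and that iteration is completed after at most*
$$C\tau^2\big(\sqrt\tau\log(2\tau\Lambda)+\log\log(1/\varepsilon)\big)$$
*linear systems.*

(2) *Assume that the positions and the interaction graph are arbitrary but fixed, and that the weights are independent, with values in $(0,1]$ and densities at most $\phi$. Let $0<\delta<1$. With probability at least $1-\delta$, the minimizer is unique and, simultaneously for all $x^0$ and all $0<\varepsilon\le1/16$, the number of linear systems needed for (8.3) is at most*
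$$C\tau^2\big(\sqrt\tau\log(2\tau\phi/\delta)+\log\log(1/\varepsilon)\big).$$

**Proof.**

*Part 1.* The first inequality in (8.3) is the triangle inequality. For the second, put $s_l=f(x^0)/\alpha_l$ and $\epsilon=\varepsilon/(\tau d)$. Since $s_l\ge\rho_l$, we have $\theta_{li}(s_l)\ge cf(x^0)$. By (3.2),
$$\theta_{li}(\epsilon s_l)\ge c\,\epsilon^{\bar p}f(x^0).$$
On the other hand, (3.4) and Theorem 8.1 give
$$\theta_{li}\big(|r_{li}(x^k)-r_{li}^*|\big)\le C\Lambda\nu f(x^0)\,e^{-(t_k-t_0)} .$$
Once $t_k-t_0\ge T:=C\log(2\tau\Lambda/\varepsilon)$, it follows that $\alpha_l|r_{li}(x^k)-r^*_{li}|\le\epsilon f(x^0)$ for all $l$ and $i$. Summing gives (8.3).

Add $t_0$ to the set $\mathcal B$ of Lemma 8.3, and apply Lemma 8.2(3). The stated count follows because $\nu=O(\tau)$ and $\log(1+T)=O(\log(2\tau\Lambda)+\log\log(1/\varepsilon))$.

*Part 2.* Combine Part 1 with Theorem 5.1. The event in that theorem depends on neither $x^0$ nor $\varepsilon$. ▪

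## 9. Implementation.

**a) The linear systems.** In steps 1 to 5 the variables $\omega_l$ can be eliminated term by term. What remains is a positive definite system of order $nd$ with matrix $\sum_lA_lW_lA_l^T$, where each $W_l$ is $d\times d$. It has the block pattern of the interaction graph. The system in step 8 has order at most $nd$. For fixed $d$, each system can be formed and solved in $O(\tau+n^3)$ operations, counting elementary functions at unit cost.

**b) The manifold.** The constraints that define $\mathcal M(J_k)$ separate by coordinate. The spanning-forest procedures of [5, §9], applied to each coordinate, provide $Z$ and the projection in step 7.

**c) Starting and stopping.** If $x^0$ minimizes $\sum_l\alpha_l^2\|r_l(x)\|^2$, then $f(x^0)\le C\sqrt\tau f^*$. With this choice the bounds of Theorems 8.1 and 8.3 remain valid with $\varepsilon f^*$ in place of $\varepsilon f(x^0)$. On every instance $f(x^k)-3\nu\mu_k$ is a lower bound on $f^*$, so the stopping test needs no Lagrange vectors.

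**d) Limitations.** The analysis assumes exact arithmetic. The exponents in §7 were chosen to simplify the proofs, the constants supplied by Lemma 8.1 are not explicit, and the method has not been tested numerically. When $\Lambda=\infty$, as happens if the minimizer is not unique, Theorems 8.1 and 8.2 apply but Theorem 8.3 does not.
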